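# A short proof of convergence for the adaptive Metropolis adjusted Langevin algorithm with a truncated drift

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short, self-contained proof of Atchadé's convergence theorem for the adaptive Langevin algorithm with a truncated drift (T-MALA). The target is a density on $\mathbb R^d$ satisfying the tail conditions of Jarner and Hansen. The step sizes are $O(n^{-\lambda})$ with $1/2<\lambda\le1$, and need not be monotone. We obtain convergence of the marginal laws at rate $n^{-\lambda}$ and a strong law of large numbers. The adapted parameters also converge, provided that the steps have infinite sum, the optimal values lie in the projection sets, and the acceptance rate crosses its target once, from above.

**Key words:** Adaptive Markov chain Monte Carlo, Langevin algorithms, drift condition, stochastic approximation.

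## 1 Introduction

An adaptive Markov chain Monte Carlo algorithm tunes its transition kernel from its own output, so its validity does not follow from that of the individual kernels. Atchadé (2006) introduced an adaptive T-MALA which learns both a scale and a covariance matrix. His main theorem (Theorem 2.1 in the preprint version, to which we refer) gives a rate of convergence for the marginal laws, a strong law of large numbers, and the convergence of the parameters. Its proof extends the drift analysis of Jarner and Hansen (2000). It then uses the bounds of Meyn and Tweedie (1994), two limit theorems for mixingales and a variant of the Robbins–Siegmund theorem.

Shorter arguments are available for parts of this. Hairer and Mattingly (2011) pass from drift and minorization to geometric ergodicity by a one-step contraction. Andrieu and Moulines (2006), following Benveniste et al. (1990), replace mixingales by the Poisson equation. They work with nonincreasing steps, and give separate arguments for the regularity of the Poisson solution, the marginal rate, the strong law and the convergence of the parameters. Carè et al. (2019) deduce that regularity from the Hairer–Mattingly contraction. The simplest account we know is Laitinen and Vihola (2024), whose detailed proofs concern uniformly ergodic kernels and bounded functions, and leave parameter convergence aside. None of these arguments removes the need for the Jarner–Hansen drift analysis.

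Our objective is to prove the whole theorem directly, drift condition included, for targets on $\mathbb R^d$ under the assumptions of Section 2.2. There are two main simplifications.

1. The drift condition follows from one inequality on directional derivatives of $\log\pi$ and a one-dimensional change of variables. There is no need to parametrize the contour surfaces of $\pi$ or to estimate the volume of their neighbourhoods.
2. All three conclusions follow from one operator bound and a one-step identity. No mixingale theory, summation by parts or general stochastic approximation theorem is used. The only limit theorems we quote are the almost sure convergence of $L^2$-bounded martingales and Kronecker's lemma.

Several ingredients are borrowed, and we prove them in the form needed. The Lyapunov function is that of Jarner and Hansen, and the ball of uphill moves in Section 4.1 is a reduced form of their cone. The contraction in Section 4.2 is Hairer and Mattingly's, and the Lipschitz estimate following it has close analogues in Carè et al. and in Laitinen and Vihola. Lipschitz families of test functions and the splitting into a martingale and an adaptation error come from the Poisson equation method. The weighted sums in Lemma 4.2 are perturbed test functions in the sense of Kushner and Yin (2003). Lemma 4.3 is a standard last-exit argument.

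Section 2 states the results. Section 3 shows that two conventions implicit in the original statement cannot be dropped. The proofs are in Section 4.

## 2 The adaptive T-MALA

Let $\pi$ be a positive, continuously differentiable probability density on $\mathbb R^d$. Fix $\delta,\varepsilon_2>0$ and put
$$D(x)=\frac{\delta\,\nabla\log\pi(x)}{\max(\delta,|\nabla\log\pi(x)|)}.$$
A parameter is a triple $\theta=(\sigma,\mu,\Gamma)$ with $\sigma>0$, $\mu\in\mathbb R^d$ and $\Gamma$ symmetric positive semidefinite. We write $\Lambda=\Gamma+\varepsilon_2I_d$, and give matrices the Frobenius inner product and norm.

Let $q_\theta(x,\cdot)$ be the density of $N\big(x+\frac{\sigma^2}{2}D(x),\sigma^2\Lambda\big)$. The kernel $P_\theta$ proposes $y\sim q_\theta(x,\cdot)$ and moves there with probability
$$\alpha_\theta(x,y)=1\wedge\frac{\pi(y)q_\theta(y,x)}{\pi(x)q_\theta(x,y)}.$$
Otherwise it stays at $x$. Since $\pi(x)q_\theta(x,y)\alpha_\theta(x,y)$ is symmetric in $(x,y)$, we have $\pi P_\theta=\pi$. The probability of accepting a move from $x$ is $\bar\alpha_\theta(x)=\int\alpha_\theta(x,y)q_\theta(x,y)\,dy$.

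### 2.1 The algorithm

Fix $0<\varepsilon_1<A_1<\infty$, a target acceptance rate $\bar\tau\in(0,1)$ such as $0.574$, and positive numbers $(\gamma_n)_{n\ge0}$. Let $p$ be the nearest-point projection onto the compact convex set
$$\Theta_0=[\varepsilon_1,A_1]\times\{\mu:|\mu|\le A_1\}\times\{\Gamma\succeq0:|\Gamma|\le A_1\}.$$
It acts separately on the three components and is 1-Lipschitz on each.

**Algorithm 2.1** (Atchadé).

1. Choose $X_0=x_0\in\mathbb R^d$ and any parameter $\theta_0$.
2. Given $X_n$ and $\theta_n=(\sigma_n,\mu_n,\Gamma_n)$, draw $Y_{n+1}\sim q_{\theta_n}(X_n,\cdot)$. Let $X_{n+1}=Y_{n+1}$ with probability $\alpha_{\theta_n}(X_n,Y_{n+1})$, and $X_{n+1}=X_n$ otherwise.
3. Let $\theta_{n+1}=p(\theta_n+\gamma_n\xi_{n+1})$, where
$$\xi_{n+1}=\Big(\alpha_{\theta_n}(X_n,Y_{n+1})-\bar\tau,\ \ X_{n+1}-\mu_n,\ \ (X_{n+1}-\mu_n)(X_{n+1}-\mu_n)^\top-\Gamma_n\Big).$$

**Remark 2.1.** On positive semidefinite matrices, $p$ is the rescaling used by Atchadé. The proofs use only that $D$ is bounded and measurable, so they also cover the Random Walk Metropolis algorithm.

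### 2.2 Convergence of the algorithm

Write $\hat x=x/|x|$. The assumptions are those of Atchadé.

**Assumption A1:**
$$\lim_{|x|\to\infty}\hat x\cdot\nabla\log\pi(x)=-\infty,\qquad \limsup_{|x|\to\infty}\ \hat x\cdot\frac{\nabla\pi(x)}{|\nabla\pi(x)|}<0.$$

**Assumption A2:**

(i) The mean $\mu_\pi$ and covariance matrix $\Sigma_\pi$ of $\pi$ satisfy $|\mu_\pi|\le A_1$ and $|\Sigma_\pi|\le A_1$.

(ii) Let $\tau(\sigma)=\pi(\bar\alpha_{(\sigma,\mu_\pi,\Sigma_\pi)})$. For some $\sigma_{\rm opt}\in[\varepsilon_1,A_1]$ we have $\tau(\sigma_{\rm opt})=\bar\tau$, and $(\sigma-\sigma_{\rm opt})(\tau(\sigma)-\bar\tau)<0$ for $\sigma\ne\sigma_{\rm opt}$.

**Assumption A3:** $\gamma_n=O(n^{-\lambda})$ for some $\lambda\in(1/2,1]$.

Integrating the first condition of (A1) along rays gives $\pi(x)=O(e^{-|x|})$. We may therefore set
$$V=c\,\pi^{-1/2},\qquad W=V^{1/2},$$
with $c$ such that $V\ge1$. Then $\pi(W)<\infty$, and $W$ grows faster than any polynomial. For a signed measure $\nu$, let $\|\nu\|_W=\sup_{|f|\le W}|\nu(f)|$.

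**Theorem 2.1.** *Let $(X_n,\theta_n)$ be generated by Algorithm 2.1 on $\mathbb R^d$.*

*(i) Assume (A1) and (A3). There is $K<\infty$, independent of $x_0$, such that the law of $X_n$ satisfies*
$$\|\mathcal L_{x_0}(X_n)-\pi\|_{V^{1/2}}\le Kn^{-\lambda}V(x_0),\qquad n\ge1.\tag{2.1}$$
*Moreover, for every measurable $f$ with $|f|\le V^{1/2}$,*
$$\frac1n\sum_{i=0}^{n-1}f(X_i)\longrightarrow\pi(f)\quad\text{a.s.}\tag{2.2}$$

*(ii) Assume (A1)–(A3) and $\sum\gamma_n=\infty$. Then, almost surely, $\mu_n\to\mu_\pi$, $\Lambda_n\to\Sigma_\pi+\varepsilon_2I_d$ and $\sigma_n\to\sigma_{\rm opt}$.*

*Proof.* See Section 4.3.

**Remark 2.2.**

1. The original part (i) also assumes (A2)(i), and has an extra factor $\log n$ in (2.1). A rate without the logarithm appears in Andrieu and Moulines (2006, Proposition 4), for sufficiently regular nonincreasing steps.
2. The original statement prints $V=c\pi^{1/2}$, which is incompatible with $V\ge1$. The exponent $-1/2$ is the one in its Proposition 2.2.
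3. The original paper introduces an open state space, and does not list $\sum\gamma_n=\infty$ among its assumptions. Its proof works on all of $\mathbb R^d$ and uses this divergence. Section 3 shows that the statement is false if either convention is dropped.

The proof rests on two propositions about the nonadaptive kernels. Let $\Theta$ be the convex hull of $\Theta_0\cup\{\theta_0\}$. This is a compact set of parameters containing every $\theta_n$.

**Proposition 2.1.** *Assume (A1). There are $\kappa\in(0,1)$ and $b\in(0,\infty)$ such that, for all $\theta\in\Theta$,*
$$P_\theta V\le\kappa^2V+b^2,\qquad P_\theta W\le\kappa W+b.$$

*Proof.* See Section 4.1.

Put $|f|_W=\sup|f|/W$. For $G:\mathbb R^d\times\Theta\to\mathbb R$ write $G_\theta=G(\cdot,\theta)$. Let $\mathcal B$ be the Banach space of measurable $G$ such that $\pi(G_\theta)=0$ for all $\theta$ and
$$\|G\|:=\sup_\theta|G_\theta|_W+\sup_{\theta\ne\theta'}\frac{|G_\theta-G_{\theta'}|_W}{|\theta-\theta'|}<\infty.$$
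Define $(TG)_\theta=P_\theta G_\theta$. Thus $T$ performs one step of the algorithm with the parameter frozen.

**Proposition 2.2.** *Assume (A1). Then $T$ maps $\mathcal B$ into itself, and there are $K<\infty$ and $r\in(0,1)$ such that $\|T^kG\|\le Kr^k\|G\|$ for all $G\in\mathcal B$ and $k\ge0$.*

*Proof.* See Section 4.2.

## 3 Two examples

These examples justify Remark 2.2(3) and are not used in the proofs.

**Summable steps.** If $\sigma_0\in[\varepsilon_1,A_1]$, then $|\sigma_n-\sigma_0|\le\sum_j\gamma_j$. When $\sigma_0\neq\sigma_{\rm opt}$, (A3) allows this sum to be smaller than $|\sigma_0-\sigma_{\rm opt}|$. In that case $\sigma_n$ cannot tend to $\sigma_{\rm opt}$.

**A thin state space.** Take $\pi\propto e^{-|x|^{3/2}}$ on $\mathcal X=\{(u,v):u>1,\ |v|<e^{-u^2}\}$, and reject proposals outside $\mathcal X$. Both conditions in (A1) hold. Uniformly in $\theta\in\Theta$, a proposal from $x_0=(s,0)$ falls in $\mathcal X$ with probability at most
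$$K\int_1^\infty e^{-u^2-(u-s)^2/K}\,du\le K'e^{-s^2/K'}$$
for some constants $K,K'$. Hence $\mathbb P(X_n=x_0)\ge1/2$ for $n=\lfloor e^{s^2/K'}/(2K')\rfloor$, whereas $V(x_0)$ is of order $e^{s^{3/2}/2}$. Letting $s\to\infty$ contradicts (2.1), even with an extra factor $\log n$.

## 4 Proofs of the results

Assumption (A1) is in force throughout. The letter $K$ denotes a finite positive constant which may change from line to line. It may depend on $\pi$, $c$ and the inputs of the algorithm other than $x_0$.

Write $t=t(x,z)=\pi(x+z)/\pi(x)$. The density of accepted increments is
$$a_\theta(x,z)=\min\{q_\theta(x,x+z),\ t\,q_\theta(x+z,x)\}.$$
Thus $\bar\alpha_\theta(x)=\int a_\theta(x,z)\,dz$ and
$$P_\theta f(x)=f(x)+\int\big(f(x+z)-f(x)\big)\,a_\theta(x,z)\,dz.\tag{4.1}$$

**Lemma 4.1.** *There is $K_0<\infty$ such that, with $g(z)=K_0e^{-|z|^2/K_0}$, for all $x,z\in\mathbb R^d$ and $\theta,\theta'\in\Theta$,*
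$$e^{-K_0(1+|z|^2)}(1\wedge t)\le a_\theta(x,z)\le g(z)(1\wedge t),\tag{4.2}$$
$$|a_\theta(x,z)-a_{\theta'}(x,z)|\le g(z)(1\wedge t)\,|\theta-\theta'|.\tag{4.3}$$

*Proof.* Both $\log q_\theta(x,x+z)$ and $\log q_\theta(x+z,x)$ have the form
$$\ell(\theta)=\text{const}-\tfrac12\log\det(\sigma^2\Lambda)-\tfrac1{2\sigma^2}\big(\pm z-\tfrac{\sigma^2}2v\big)^\top\Lambda^{-1}\big(\pm z-\tfrac{\sigma^2}2v\big),$$
where $|v|\le\delta$ and $v$ does not depend on $\theta$. On $\Theta$, the scale $\sigma$ and the eigenvalues of $\Lambda$ stay in a compact subset of $(0,\infty)$. Therefore
$$-K(1+|z|^2)\le\ell\le K-|z|^2/K,\qquad|\nabla_\theta\ell|\le K(1+|z|^2).$$
The first pair of bounds gives (4.2). By the gradient bound and the convexity of $\Theta$, $\log a_\theta$ is a minimum of two $K(1+|z|^2)$-Lipschitz functions of $\theta$, so it has the same Lipschitz bound. Now (4.3) follows from (4.2) and $|a-a'|\le\max(a,a')\,|\log a-\log a'|$, after enlarging $K_0$ to absorb the factor $K(1+|z|^2)$. ∎

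We have $(1\wedge t)W(x+z)=(1\wedge t)\,t^{-1/4}W(x)\le W(x)$. So (4.1) and (4.3) give
$$|P_\theta f-P_{\theta'}f|_W\le K|f|_W|\theta-\theta'|,\qquad|\bar\alpha_\theta(x)-\bar\alpha_{\theta'}(x)|\le K|\theta-\theta'|.\tag{4.4}$$

### 4.1 Proof of Proposition 2.1

The bound for $W$ follows from the bound for $V$ by Jensen's inequality. Since $(1\wedge t)V(x+z)/V(x)=e^{-|\log t|/2}$, (4.1) and (4.2) give
$$\frac{P_\theta V(x)}{V(x)}\le1-\bar\alpha_\theta(x)+I(x),\qquad I(x)=\int g(z)\,e^{-|\log t(x,z)|/2}\,dz.$$
The function $I$ is bounded, and $V$ is bounded on balls. It thus suffices to show that, as $|x|\to\infty$, $\inf_\theta\bar\alpha_\theta(x)$ stays away from $0$ and $I(x)\to0$.

By (A1), $|\nabla\log\pi(y)|\to\infty$ as $|y|\to\infty$, and there is $\eta\in(0,1/3]$ such that $\hat y\cdot\nabla\log\pi(y)\le-3\eta|\nabla\log\pi(y)|$ for large $|y|$. Fix $R\ge2$ and $M>0$. When $|x|$ is large, $|\hat y-\hat x|\le\eta$ for all $y$ with $|y-x|\le R$. Consequently, for all large $|x|$,
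$$v\cdot\nabla\log\pi(x+z)\le-\eta\,|\nabla\log\pi(x+z)|\le-M\qquad\text{if }|z|\le R,\ |v-\hat x|\le\eta.\tag{4.5}$$

For each such $v$ we have $|v|\le2$, so by (4.5) $\pi$ increases along the segment from $x$ to $x-v$. Thus $t\ge1$ on the ball $\{z:|z+\hat x|\le\eta\}$, and (4.2) gives
$$\bar\alpha_\theta(x)\ge e^{-5K_0}\,\mathrm{vol}\{|z|\le\eta\}>0.$$

Next take $v=\hat x$ in (4.5). Along any chord of $\{|z|\le R\}$ in the direction $\hat x$, the function $u=\log t$ has derivative at most $-M$. Changing variables to $u$, the integral of $e^{-|\log t|/2}$ along the chord is at most $M^{-1}\int_{\mathbb R}e^{-|u|/2}du=4/M$. By Fubini's theorem,
$$\limsup_{|x|\to\infty}I(x)\le\frac{4K_0(2R)^{d-1}}{M}+\int_{|z|>R}g(z)\,dz.$$
Let $M\to\infty$ and then $R\to\infty$. ∎

### 4.2 Proof of Proposition 2.2

Fix $\kappa_1\in(\kappa,1)$ and a closed ball $C$ of positive radius outside which $(\kappa_1-\kappa)W\ge2b$. By Proposition 2.1,
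$$P_\theta W(x)+P_\theta W(y)\le\kappa_1\big(W(x)+W(y)\big)+2b\,\mathbf 1_{C\times C}(x,y).$$
By (4.2), there is $\epsilon>0$ such that $P_\theta(x,\cdot)$ dominates $\epsilon$ times the uniform law on $C$, for all $x\in C$ and $\theta\in\Theta$. So for any $x,y$ we can couple $X'\sim P_\theta(x,\cdot)$ and $Y'\sim P_\theta(y,\cdot)$ with $\mathbb P(X'=Y')\ge\epsilon\mathbf 1_{C\times C}(x,y)$. Put $L=2b/\epsilon$ and
$$[f]=\sup_{x,y}\frac{|f(x)-f(y)|}{W(x)+W(y)+L}.$$
With this choice of $L$ the two terms in $\mathbf 1_{C\times C}$ cancel:
$$|P_\theta f(x)-P_\theta f(y)|\le[f]\,\mathbb E\big(W(X')+W(Y')+L\mathbf 1_{X'\ne Y'}\big)\le[f]\,\big(\kappa_1(W(x)+W(y))+L\big).$$
As $W\ge1$, it follows that
$$[P_\theta f]\le\rho\,[f],\qquad\rho=\frac{2\kappa_1+L}{2+L}<1.\tag{4.6}$$
Clearly $[f]\le|f|_W$. Conversely, if $\pi(f)=0$, integrating $f(x)-f(y)$ against $\pi(dy)$ gives $|f|_W\le K[f]$.

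Let $G\in\mathcal B$ with $\|G\|\le1$, and put $G^k=T^kG$. By invariance $\pi(G^k_\theta)=0$, so (4.6) gives $|G^k_\theta|_W\le K\rho^k$. Moreover
$$G^{k+1}_\theta-G^{k+1}_{\theta'}=P_\theta(G^k_\theta-G^k_{\theta'})+(P_\theta-P_{\theta'})G^k_{\theta'}.$$
By (4.4) and (4.6), the numbers $s_k=[G^k_\theta-G^k_{\theta'}]/|\theta-\theta'|$ satisfy $s_0\le1$ and $s_{k+1}\le\rho s_k+K\rho^k$. Hence $s_k\le\rho^k+Kk\rho^{k-1}$, and $\|G^k\|\le K(k+1)\rho^k$. The proposition follows with any $r\in(\rho,1)$. ∎

### 4.3 Proof of Theorem 2.1

Let $Z_n=(X_n,\theta_n)$, and let $\mathcal F_n$ be generated by the states and proposals up to time $n$. We have
$$\mathbb EV(X_n)\le KV(x_0),\qquad|\xi_{n+1}|\le KW(X_{n+1}),\qquad|\theta_{n+1}-\theta_n|\le K\gamma_nW(X_{n+1}).\tag{4.7}$$
The first bound comes from iterating Proposition 2.1, and the second from $1+|x|^2\le KW(x)$. For $n\ge1$ the third follows from the second, since $p$ is 1-Lipschitz and fixes $\theta_n$. For $n=0$ it holds because $\Theta$ is bounded and $\gamma_0>0$.

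For $H\in\mathcal B$ we have the one-step identity
$$H(Z_{n+1})=TH(Z_n)+\Delta_n(H)+\mathcal R_n(H),\tag{4.8}$$
where
$$\Delta_n(H)=H(X_{n+1},\theta_n)-TH(Z_n),\qquad\mathcal R_n(H)=H(X_{n+1},\theta_{n+1})-H(X_{n+1},\theta_n).$$
Here $TH(Z_n)=\mathbb E\big(H(X_{n+1},\theta_n)\mid\mathcal F_n\big)$. Since $W^2=V$, (4.7) gives
$$\mathbb E(\Delta_n(H)\mid\mathcal F_n)=0,\qquad\mathbb E\Delta_n(H)^2\le K\|H\|^2V(x_0),\qquad\mathbb E|\mathcal R_n(H)|\le K\gamma_n\|H\|V(x_0).\tag{4.9}$$

**Lemma 4.2.** *Assume (A1) and (A3). If $G\in\mathcal B$ and $c_n=O(n^{-\lambda})$ is a deterministic sequence, then $\sum c_nG(Z_n)$ converges almost surely.*

*Proof.* Put $H_n=\sum_{k\ge0}c_{n+k}T^kG$. By Proposition 2.2 this series converges in $\mathcal B$, with $\|H_n\|=O(n^{-\lambda})$ and $c_nG=H_n-TH_{n+1}$. So (4.8) gives
$$c_nG(Z_n)=H_n(Z_n)-H_{n+1}(Z_{n+1})+\Delta_n(H_{n+1})+\mathcal R_n(H_{n+1}).$$
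By (4.7) and (4.9), each of $\mathbb EH_n(Z_n)^2$, $\mathbb E\Delta_n(H_{n+1})^2$ and $\mathbb E|\mathcal R_n(H_{n+1})|$ is $O(n^{-2\lambda})$, hence summable. Therefore $H_n(Z_n)\to0$ a.s., and the telescoping part converges. The partial sums of the $\Delta_n(H_{n+1})$ form an $L^2$-bounded martingale, which converges a.s. Finally, $\sum|\mathcal R_n(H_{n+1})|<\infty$ a.s. ∎

**Proof of (i).** Let $|f|\le W$ and $G(x,\theta)=f(x)-\pi(f)$. Then $G\in\mathcal B$ and $\|G\|\le1+\pi(W)$.

Apply (4.8) at time $j$ to $H=T^{n-1-j}G$, take expectations, and sum over $0\le j<n$. The sum telescopes to
$$\mathbb EG(Z_n)=T^nG(Z_0)+\sum_{j<n}\mathbb E\,\mathcal R_j(T^{n-1-j}G).$$
By Proposition 2.2 and (4.9),
$$|\mathbb Ef(X_n)-\pi(f)|\le KV(x_0)\Big(r^n+\sum_{j<n}r^{n-1-j}\gamma_j\Big),$$
with $K$ independent of $f$. For $0\le j<n$ we have $n\le(j+1)(n-j)$, so $\gamma_j\le K(j+1)^{-\lambda}\le Kn^{-\lambda}(n-j)$. As $\sum_kkr^{k-1}<\infty$, this proves (2.1).

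By Lemma 4.2 with $c_n=1/(n+1)$, the series $\sum G(Z_n)/(n+1)$ converges a.s. Kronecker's lemma then gives $n^{-1}\sum_{i<n}G(Z_i)\to0$ a.s., which is (2.2). ∎

**Proof of (ii).** Let $\beta$ denote one of the components $\mu,\Gamma,\sigma$. Let $\beta^*$ be the corresponding value $\mu_\pi,\Sigma_\pi,\sigma_{\rm opt}$, and $\zeta_{n+1}$ the corresponding component of $\xi_{n+1}$. Put
$$u_n=|\beta_n-\beta^*|^2,\qquad S_{n+1}=\langle\beta_n-\beta^*,\zeta_{n+1}\rangle.$$
By (A2) the projection fixes $\beta^*$, so
$$u_{n+1}\le u_n+2\gamma_nS_{n+1}+\gamma_n^2|\zeta_{n+1}|^2.$$

In each case we can write $\mathbb E(S_{n+1}\mid\mathcal F_n)=h(\theta_n)+G(Z_n)$, with $h$ bounded on $\Theta$ and $G\in\mathcal B$:

- If $\beta$ is $\mu$ or $\Gamma$, then $S_{n+1}=Q(X_{n+1},\theta_n)$ for a polynomial $Q$. Let $h(\theta)=\pi(Q_\theta)$. The centred polynomial $Q-h$ belongs to $\mathcal B$, and we take $G=T(Q-h)$.
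- If $\beta=\sigma$, take $h(\theta)=(\sigma-\sigma_{\rm opt})(\pi(\bar\alpha_\theta)-\bar\tau)$ and $G_\theta=(\sigma-\sigma_{\rm opt})(\bar\alpha_\theta-\pi(\bar\alpha_\theta))$. Then $G\in\mathcal B$ by (4.4).

It follows that
$$u_{n+1}\le u_n+2\gamma_nh(\theta_n)+w_n,\tag{4.10}$$
where
$$w_n=2\gamma_nG(Z_n)+2\gamma_n\big(S_{n+1}-\mathbb E(S_{n+1}\mid\mathcal F_n)\big)+\gamma_n^2|\zeta_{n+1}|^2.$$
The series $\sum w_n$ converges a.s. Indeed, Lemma 4.2 handles the first term. By (4.7) and $\sum\gamma_n^2<\infty$, the second is the increment of an $L^2$-bounded martingale, and the third is nonnegative with summable expectations.

On $\Theta_0$, which contains $\theta_n$ for $n\ge1$, the three functions $h$ are
$$h(\theta)=\begin{cases}-|\mu-\mu_\pi|^2,&\beta=\mu,\\[2pt]
-|\Gamma-\Sigma_\pi|^2+\big\langle\Gamma-\Sigma_\pi,(\mu-\mu_\pi)(\mu-\mu_\pi)^\top\big\rangle,&\beta=\Gamma,\\[2pt]
(\sigma-\sigma_{\rm opt})(\tau(\sigma)-\bar\tau)+O(|\Gamma-\Sigma_\pi|),&\beta=\sigma.\end{cases}$$
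The last line uses (4.4) and the fact that $\bar\alpha_\theta$ does not depend on $\mu$. By (4.4) again, $\tau$ is continuous on $[\varepsilon_1,A_1]$.

In each line the first term is a continuous function of $\beta$ alone, and is negative for $\beta\ne\beta^*$. For $\sigma$ this is (A2)(ii). By compactness, for each $\epsilon>0$ that term is bounded above by a negative constant on $\{|\beta-\beta^*|^2\ge\epsilon\}$. The remaining term, if any, tends to $0$ along $(\theta_n)$ once the component in the preceding line converges to its target.

We may therefore apply Lemma 4.3 below to (4.10), path by path with $h_n=2h(\theta_n)$, three times in succession. This gives $\mu_n\to\mu_\pi$, then $\Gamma_n\to\Sigma_\pi$, and then $\sigma_n\to\sigma_{\rm opt}$, almost surely. ∎

### 4.4 A technical lemma

**Lemma 4.3.** *Let real sequences satisfy $0\le u_{n+1}\le u_n+\gamma_nh_n+w_n$. Assume that $0<\gamma_n\to0$, that $\sum\gamma_n=\infty$, that $(h_n)$ is bounded and that $\sum w_n$ converges. Suppose that for each $\epsilon>0$ there is $\eta>0$ such that $h_n\le-\eta$ for all sufficiently large $n$ with $u_n\ge\epsilon$. Then $u_n\to0$.*

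*Proof.* Fix $\epsilon>0$. If $u_n\ge\epsilon$ for all large $n$, summing the inequality gives $u_n\to-\infty$, which is impossible. So the last index $m=m(n)<n$ with $u_m<\epsilon$ exists for large $n$, and tends to infinity with $n$. For large $n$ we then have $h_j<0$ whenever $m<j<n$. Hence
$$u_n\le\epsilon+\gamma_mh_m+\sum_{j=m}^{n-1}w_j=\epsilon+o(1).$$
Since $\epsilon$ was arbitrary, $u_n\to0$. ∎
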